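# PLANAR SHAPES, SHORTEST PATHS, AND THE ARCTANGENT

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. The shape-manifold and its two metrics
3. Shortest paths on $\Sigma_2^k$
4. The sphere of triangle-shapes
5. Comparison with earlier proofs

**ABSTRACT**

D. G. Kendall showed that the procrustean distance between the shapes of two labelled, not totally degenerate, planar $k$-ads ($k\ge3$) is the geodesic distance for a Fubini–Study metric on $\mathbb{C}P^{k-2}$, and he determined all the shortest paths. We obtain the whole of this theorem from one observation: a path issuing from the origin of an affine coordinate patch, and remaining in that patch, is at least as long as the arctangent of its euclidean length. Both the distance formula and the list of shortest paths then reduce to the fact that a euclidean arc is no shorter than its chord. We use no geodesic equations, horizontal lifts or spherical geometry, and we never differentiate the distance-function.

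## 1. Introduction

There are two natural ways of saying how far apart two planar shapes are. We can superimpose the configurations as well as possible and measure the remaining discrepancy, or we can deform one shape into the other and add up the small discrepancies met on the way. The central geometrical result of Kendall's paper [4, Theorem 1] is that the best deformation gives exactly the same answer as the best superposition. Moreover the best deformation is unique unless the shapes are as far apart as they can be, and in that case there is a circle of best deformations. Our purpose is to give a simpler proof of this theorem, which is stated in full in Section 3.

Kendall worked with the differential equations for geodesics. The proof now usual lifts paths to the sphere of pre-shapes and appeals to the properties of great circles; see Le & Kendall [6] and the book [5], and for concise accounts [3, §IV A] and [9, §2.1]. A third approach, the closest to ours, bounds the rate of change of the distance along a path, and goes back to Mandelstam & Tamm [8]. In Section 5 we say which steps of these proofs have been removed.

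The coordinates and the closed curves used below are classical, and both appear in [4]. The device which shortens the argument is also borrowed. It is the replacement of $|y|$ by the larger quantity $\int|y'|$ so as to produce an exact differential, as in Mallows's proof [7] of Opial's inequality. I have not seen it applied to the present problem, and that application is all that is offered as new. No result of [4] will be assumed.

## 2. The shape-manifold and its two metrics

Let $k\ge3$. A labelled planar $k$-ad with its centroid at the origin is a vector in
$$V=\Big\{z\in\mathbb{C}^k:\ \sum z_i=0\Big\}.$$
This space has complex dimension $k-1$, and we give it the hermitian product $\langle z,w\rangle=\sum z_i\bar w_i$ and the associated norm. Orthogonality will always refer to this product. We discard the totally degenerate $k$-ad $z=0$. Rotations and dilatations multiply $z$ by non-zero complex numbers, so the *shape* $[z]$ is the complex line through $z$, and the manifold $\Sigma_2^k$ of shapes is $\mathbb{C}P^{k-2}$. A representative of unit norm is called a *pre-shape*.

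The *procrustean (quotient) distance* between two shapes is the least angle between their pre-shapes. Thus, for pre-shapes $a$ and $b$,
$$\rho([a],[b])=\min_{|\beta|=1}\arccos\operatorname{Re}\langle\beta b,a\rangle=\arccos|\langle b,a\rangle|\qquad(0\le\rho\le\tfrac12\pi).\tag{1}$$
Plainly $\rho$ is continuous. We shall not assume that it satisfies the triangle inequality. Shapes for which $\rho=\frac12\pi$ are called *maximally remote*.

The *riemannian metric* is the Fubini–Study metric, normalised as in [4, (25)]:
$$ds^2=\frac{\|z\|^2\|dz\|^2-|\langle dz,z\rangle|^2}{\|z\|^4}.\tag{2}$$
In words, $ds$ is the norm of the component of $dz$ orthogonal to $z$, divided by $\|z\|$. It is therefore unaffected when $z$ is multiplied by a variable non-zero scalar, and so is well defined on $\Sigma_2^k$.

Paths will be piecewise $C^1$, and two paths will be counted as the same if they agree when referred to arc-length. A *geodesic* is a unit-speed path whose sufficiently short stretches are shortest paths. (This is the usual metric form of the definition; for its equivalence with the form used in [4], see [1, Ch. 3].)

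Now fix a pre-shape $a$. Each shape not maximally remote from $[a]$ has just one representative of the form
$$z=a+\zeta,\qquad\zeta\perp a,$$
obtained by dividing any representative $w$ by $\langle w,a\rangle$. We call this set of shapes *the patch*, and use $\zeta$ as a coordinate on it. Here $\langle z,a\rangle=1$ and $\|z\|^2=1+\|\zeta\|^2$, so that (1) becomes
$$\rho([a],[z])=\arctan\|\zeta\|.\tag{3}$$
The numerator in (2) is now
$$\|d\zeta\|^2+\big\{\|\zeta\|^2\|d\zeta\|^2-|\langle d\zeta,\zeta\rangle|^2\big\},$$
and the term in braces is non-negative by the Cauchy–Schwarz inequality. Hence
$$ds\ \ge\ \frac{\|d\zeta\|}{1+\|\zeta\|^2}.\tag{4}$$

## 3. Shortest paths on $\Sigma_2^k$

Let $\sigma_0=[a]$ and $\sigma_1$ be distinct shapes, and put $r=\rho(\sigma_0,\sigma_1)$, so that $0<r\le\frac12\pi$.

We first show that *no path from $\sigma_0$ to $\sigma_1$ is shorter than $r$*. Let $\sigma(t)$ $(0\le t\le1)$ be such a path, let $s(t)$ be its length up to time $t$, and write $\rho(t)=\rho(\sigma_0,\sigma(t))$. Let $T$ be the first time at which $\rho(t)=r$. For $t<T$ we have $\rho(t)<\frac12\pi$, so the path has a coordinate $\zeta(t)$, with $\zeta(0)=0$. Its *euclidean* length
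$$\ell(t)=\int_0^t\|\dot\zeta\|\,d\tau$$
is at least the chord $\|\zeta(t)\|$. We use this fact twice, together with (4) and (3), and find that for $t<T$
$$\boxed{\ s(t)\ \ge\ \int_0^t\frac{\dot\ell\,d\tau}{1+\ell^2}\ =\ \arctan\ell(t)\ \ge\ \arctan\|\zeta(t)\|\ =\ \rho(t).\ }\tag{5}$$
On letting $t\uparrow T$ we get $s(1)\ge s(T)\ge r$.

Next, *the bound is attained*. For each unit vector $u\perp a$ consider the *loop*
$$G_u(t)=[a\cos t+u\sin t].\tag{6}$$
The vector in brackets and its derivative are orthonormal, so $G_u$ has unit speed by (2). Also $G_u(r)=\sigma_1$ precisely when $b=a\cos r+u\sin r$ is a pre-shape of $\sigma_1$, that is, when
$$u=\frac{b-a\cos r}{\sin r}\quad\text{for a pre-shape $b$ of $\sigma_1$ with }\langle b,a\rangle=\cos r.\tag{7}$$
(Any such $b$ does yield a unit vector $u\perp a$.) If $r<\frac12\pi$, exactly one pre-shape of $\sigma_1$ meets this condition, while if $r=\frac12\pi$ the whole circle of pre-shapes does so. Each supplies an arc $G_u(t)$ $(0\le t\le r)$ of length $r$. Different $b$'s give different arcs, because in the patch the arc runs along the ray $\zeta=u\tan t$.

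Finally, *there are no other shortest paths*. Suppose that $s(1)=r$. Then $s(T)=r$, and the path is at rest after time $T$. For $t<T$ we must have $s(t)=\rho(t)$, since otherwise we could replace the stretch up to time $t$ by an arc (6) of length $\rho(t)$, and so reach $\sigma_1$ by a path shorter than $r$. Thus equality holds throughout (5), and
$$\ell(t)=\|\zeta(t)\|=\tan s(t)\qquad(t<T).$$
But a euclidean arc which is no longer than its chord runs along that chord. Explicitly, if $\zeta(t)\ne0$ and $u=\zeta(t)/\|\zeta(t)\|$, then the non-negative function $\|\dot\zeta\|-\operatorname{Re}\langle\dot\zeta,u\rangle$ has integral zero over $[0,t]$, whence $\dot\zeta=\|\dot\zeta\|u$ and $\zeta=\ell u$ on that interval. So $u$ does not depend on $t$, and $\zeta(t)=u\tan s(t)$. This says that
$$\sigma(t)=G_u(s(t))$$
for $t<T$. The same holds at $T$ by continuity, and thereafter both sides are constant. The path is therefore one of those already found.

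The remaining details can be read off from the formulae. By (1),
$$\rho(G_u(t),G_u(t'))=\arccos|\cos(t-t')|.$$
Hence $G_u$ has least period $\pi$, and each of its arcs of length at most $\frac12\pi$ is a shortest path, so it is a closed geodesic of length $\pi$. Since $G_u(\pi-t)=G_{-u}(t)$, its two halves are the shortest paths from $[a]$ to $[u]$ labelled by $u$ and $-u$. Conversely, two maximally remote shapes on any closed geodesic of length $\pi$ cut it into two arcs, neither shorter than $\frac12\pi$, and so both arcs are shortest paths.

Lastly, the shapes maximally remote from $[a]$ are the complex lines in $a^\perp$. An orthonormal basis identifies $a^\perp$ with $\mathbb{C}^{k-2}$ and leaves the formulae (1) and (2) unchanged. We have now proved

**THEOREM 1** (Kendall). *Let $k\ge3$, and let $\Sigma_2^k=\mathbb{C}P^{k-2}$ carry the riemannian metric (2). Consider two distinct shapes at procrustean distance $r$.*

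(i) *The least length of a path joining them is $r$, and every path of this length is a geodesic arc.*

(ii) *If $r<\frac12\pi$, the shortest path is unique.*

(iii) *If $r=\frac12\pi$, the shortest paths correspond one-to-one with the points of $S^1$. They are exactly the halves into which the two shapes cut the closed geodesics of length $\pi$ containing them both.*

*Further, $[w]$ is maximally remote from $[z]$ if and only if $\langle w,z\rangle=0$. For given $[z]$ these shapes make up an isometric copy of $\mathbb{C}P^{k-3}$, which is a single point when $k=3$.*

Notice that the pre-shapes $b$ at (7) are just those which achieve the minimum in (1). There is thus one shortest path for each best superposition.

Two further facts come free of charge. The first is the triangle inequality for $\rho$, which follows from (i) on joining paths end to end. The second is that *every* geodesic runs along a loop. To see this, observe that a loop is unaltered, apart from a shift of parameter, if $(a,u)$ is replaced by the position and velocity of $a\cos t+u\sin t$ at any instant, or if both vectors are multiplied by the same scalar of unit modulus. Two loops sharing a directed arc can therefore be written as $G_u$ and $G_v$ with the same $a$, taken at the start of that arc, and then $u=v$. Now each short stretch of a geodesic lies on a loop, and overlapping stretches must lie on the same one.

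In [4] the distance $\rho$ is also introduced as $\arccos(1-\Delta)$, where $\Delta$ is a coefficient of mismatch, and for completeness we check that this agrees with (1). By definition $\Delta$ is the minimum of
$$\frac{\|x-y\|^2+k|c|^2}{\|x\|^2+\|y\|^2+\frac12k|c|^2}$$
over representatives $x,y\in V$ of the two shapes and relative translations $c\in\mathbb{C}$. Now
$$2\operatorname{Re}\langle x,y\rangle\le2\|x\|\,\|y\|\cos r\le(\|x\|^2+\|y\|^2)\cos r,$$
and $1-\cos r\le1$, so the ratio is at least $1-\cos r$. It takes that value when $c=0$, $x=a$ and $y=b$, with $b$ as at (7). Hence $\Delta=1-\cos r$.

## 4. The sphere of triangle-shapes

When $k=3$ the space $a^\perp$ has complex dimension one, and (4) is an equality. This leads quickly to the second theorem of [4], by way of the classical connexion with inversion which is mentioned there. Let
$$F([z])=\frac{\langle a,z\rangle}{\|z\|^2}\,z$$
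be the multiple of $z$ nearest to $a$; this is the 'full Procrustes fit' of [2]. The map $F$ is smooth on all of $\Sigma_2^3$, and it sends the one shape outside the patch to $0$. On the patch
$$F=\frac{a+\zeta}{\|a+\zeta\|^2},$$
which is inversion in the unit sphere of the real three-dimensional space $\mathbb{R}a\oplus a^\perp$.

This inversion carries the plane $a+a^\perp$ bijectively onto the sphere having the segment from $0$ to $a$ as a diameter, with $0$ omitted. It multiplies elements of length by $\|a+\zeta\|^{-2}$, so that
$$\|dF\|=\frac{\|d\zeta\|}{1+\|\zeta\|^2}=ds$$
on the patch, and $\|dF\|=ds$ at the remaining point by continuity. Thus $F$ is a riemannian isometry onto the whole sphere, and Theorem 1 gives

**THEOREM 2** (Kendall). *The map $F$ is an isometry from $(\Sigma_2^3,\rho)$ onto a two-dimensional sphere of radius $\frac12$ with its great-circle distance.*

## 5. Comparison with earlier proofs

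The analysis in our proof of Theorem 1 consists of the Cauchy–Schwarz inequality at (4), the comparison of a euclidean arc with its chord, and the integral of $1/(1+\ell^2)$. We now set this beside what the other proofs require.

**5.1. The geodesic equations.** In [4] one evaluates Christoffel symbols to verify that a particular curve is a geodesic, generates all geodesics through a point by unitary symmetries, and then examines where they meet again. None of these steps occurs here.

**5.2. The lift to the pre-shape sphere.** This proof is brief on the page because it quotes two results. One is that paths have horizontal lifts of the same length, or the corresponding statement for geodesics (O'Neill [10]). The other is the determination of all shortest paths on a sphere, which is a theorem of the same kind as the one to be proved.

Indeed (3), (4) and (5), read with real scalars, prove that spherical theorem for arcs up to a quarter-circle. Complex scalars add nothing to the calculation. We therefore treat the shape-manifold with the work which would have gone into the spherical preliminary, and the lifting and subsequent projection disappear.

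**5.3. Differentiation of the distance.** The method of [8] establishes $|d\rho|\le ds$ along a path. One can alternatively let both $\rho$ and $u$ vary in $z=a\cos\rho+u\sin\rho$, and transform (2) into the polar form
$$ds^2=d\rho^2+\sin^2\rho\,\|du\|^2-\sin^4\rho\,|\langle du,u\rangle|^2 .$$
These arguments are already elementary, and here our saving is smaller. Both are singular at the starting shape, so that the start of the path and any returns to it need separate attention. To find the shortest paths one must then either solve the differential condition for equality, or carry out the polar transformation and check that its angular part is definite.

In (5) we differentiate $\ell$ instead of $\rho$, and $\ell$ is piecewise $C^1$ however often the path revisits its starting point. There is no singularity at the origin and no angular variable. The condition for equality arrives already integrated, in the form 'arc equals chord', and the one limit $t\uparrow T$ deals with maximally remote shapes along with all the others.

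The lifting method does keep the advantage of applying to configurations in three or more dimensions. Our argument uses the complex structure of the plane and, like Kendall's Theorem 1, concerns planar shapes only.
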